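# BEYOND THE PRODUCT RATE: EXACT MINIMAX RISK FOR FUSING BENCHMARK AND DEPLOYMENT SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchmark scores can sharpen the estimate of a language model's mean score in deployment, even when the tasks and the evaluator both change. The CAFE estimator attains the semiparametric bound for this problem. Its guarantee requires exact transport of conditional means, a product of nuisance errors of order $o_P(N^{-1/2})$, and a consistent fitted coefficient. We determine the best possible performance, constant included, when these requirements fail. The answer depends on one number $\kappa$, which bounds the sum of the error product and the transport violation on the $N^{-1/2}$ scale. First, a clipped version of CAFE is efficient when $\kappa$ vanishes, with no Donsker condition and no assumption on the fitted coefficient. Second, if $\kappa$ is a mean-square guarantee, this estimator is asymptotically minimax among all estimators, with an explicit risk. Third, if $\kappa$ is a sure bound, the minimax risk is strictly smaller and calls for a nonlinear correction. For large $\kappa$, the correction retains $\pi^2$ times the gain of the best choice of CAFE coefficient. We also find the optimal one-sided confidence bound and the exact trade-off between efficiency and safety when $\kappa$ is unknown. All lower bounds hold even if conditional means transport exactly.

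## 1 INTRODUCTION

A large language model (LLM) is often scored on thousands of benchmark tasks but on only a few hundred tasks from its intended deployment. Anonymous (2027) combine the two samples with the Covariate-Adaptive Fusion Estimator (CAFE). Their main result, Theorem 2 of that paper, shows that CAFE lowers the asymptotic variance from the target-only value $V_0$ to the semiparametric bound $V$.

That theorem has four hypotheses:

- The benchmark score has the same conditional mean in both populations.
- The fitted density ratio lies in a Donsker class, and the fitted combination coefficient has bounded kernel norm.
- All fitted functions, including that coefficient, are consistent.
- The errors of the density ratio and the score regression have product $o_P(N^{-1/2})$.

The last condition is demanding when tasks are represented by text embeddings. Without it the target mean can still be estimated at the root-$N$ rate, because the benchmark can be ignored. Minimax rates therefore cannot tell how much of the gain $V_0-V$ survives. That is a question about the leading constant.

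We find this constant. Let $\kappa/\sqrt N$ bound, in mean square, the product of the two nuisance errors plus the violation of mean invariance. The asymptotic minimax value of $N$ times the mean squared error is

$$
\min_a\ \{V(a)+\kappa^2\|a\|_\infty^2\},
$$

where $V(a)$ is the variance of CAFE with coefficient function $a$. It is attained by **clipped CAFE**, which truncates the efficient coefficient at a level learned from the data. The conclusion of the original theorem is the endpoint $\kappa\to0$, and we obtain it under fewer assumptions. For $\kappa>0$, the original coefficient is strictly suboptimal and can be far worse than discarding the benchmark.

The lower bounds rest on one fact. Nuisance errors with product $\kappa/\sqrt N$ can imitate any bounded local violation of mean invariance whose $L_1$ size is below $\kappa/\sqrt N$, with no loss in the constant. This also yields exact answers for sure error bounds, for unknown $\kappa$, and for confidence bounds.

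## 2 DEPLOYMENT SETTING

We use the sampling design of Anonymous (2027). The task representation $X$ takes values in a standard Borel space. The benchmark-evaluator score $Y$ and the target-evaluator score $\widetilde Y$ lie in $[-1,1]$. The same-evaluator setting is the case $\widetilde Y=Y$.

The source sample consists of $n_{\mathcal S}$ independent copies of $(X,Y)$. An independent target sample consists of $n_{\mathcal T}$ independent copies of $(X,R,RY,R\widetilde Y)$. Here $R$ is independent of $(X,Y,\widetilde Y)$ and Bernoulli with known mean $\alpha\in(0,1)$. A record $O$ includes its sample label $G\in\{\mathcal S,\mathcal T\}$. We put $N=n_{\mathcal S}+n_{\mathcal T}$ and assume $n_G/N\to\pi_G\in(0,1)$.

Fix a reference pair of laws $P=(P_{\mathcal S},P_{\mathcal T})$. Let $q$ be its target-to-source covariate density ratio, and write

$$
m=\mathbb E_{\mathcal S}[Y\mid X],\quad \widetilde m=\mathbb E_{\mathcal T}[\widetilde Y\mid X],\quad \mu=\mathbb E_{\mathcal T}\widetilde Y,\quad \varepsilon=Y-m(X),
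$$

$$
\sigma_G^2=\mathrm{Var}_G(Y\mid X),\qquad \gamma=\mathrm{Cov}_{\mathcal T}(Y,\widetilde Y\mid X).
$$

An unmarked norm of a function of $X$ is the $L_2(P_{\mathcal S})$ norm.

**Assumption 1 (Reference law).** $\mathbb E_{\mathcal T}[Y\mid X]=m(X)$, and $q$ exists and is bounded.

The data are drawn from a pair $Q=Q_N$ that satisfies

$$
\|dQ_G/dP_G-1\|_\infty\le\delta_N,\qquad G\in\{\mathcal S,\mathcal T\},\qquad\delta_N\to0. \tag{1}
$$

The choice $Q=P$ gives the original setting. We take $\delta_N\ge|n_G/N-\pi_G|$, so sample proportions may replace $\pi_G$ in the algorithm.

The estimand is $\mu_Q=\mathbb E_{Q_{\mathcal T}}\widetilde Y$. Under $Q$, let $q_Q$ be the density ratio, and let $m_Q$ and $m_Q^{\mathcal T}$ be the source and target regressions of $Y$, which may differ. The *transport error* of a pair of fits $(\widehat q,\widehat m)$ is

$$
\mathcal E=\sqrt N\Big\{\|\widehat q-q_Q\|_{L_2(Q_{\mathcal S})}\|\widehat m-m_Q\|_{L_2(Q_{\mathcal S})}+\mathbb E_{Q_{\mathcal T}}|m_Q-m_Q^{\mathcal T}|\Big\}.
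$$

Exact invariance and the product-rate condition together give $\mathcal E=o_P(1)$. Throughout, fits are bounded in absolute value by a constant $C_0>\max(1,\|q\|_\infty)$.

## 3 RELATED WORK

**Efficient data fusion.** Li and Luedtke (2023) treat shared conditional distributions, and Li et al. (2023) treat shared conditional means. Xu et al. (2026) give the efficiency bound and an efficient estimator for general shared conditional functionals. The influence functions below, and the idea of learning the coefficient by variance minimization, come from Anonymous (2027). These papers concern the regime in which the semiparametric bound is attained.

**Black-box nuisance estimates.** The structure-agnostic framework is due to Balakrishnan et al. (2023). Jin and Syrgkanis (2024) show that the product of errors is the optimal rate for treatment effects in that framework. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharper rates when the learner's function class is also available. Under smoothness, higher-order estimators weaken the product-rate condition (Liu et al., 2017). The minimax results in this line hold up to constant factors, so they cannot distinguish $V$ from $V_0$. Our lower bounds adapt the random-sign mixtures of Robins et al. (2009).

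**Local misspecification and Gaussian decision theory.** Donoho (1994) and Armstrong and Kolesár (2018, 2021) develop optimal bias-aware inference, including dual-norm penalties and the two-point argument for one-sided bounds. Bickel (1981, 1983) and Levit (1980) study the normal-mean problems that appear below. Armstrong et al. (2025) and Yao and Yin (2026) adapt to a misspecification of unknown size, the latter for external controls. Chernozhukov and Shi (2026) widen intervals to allow for nuisance error.

We use this Gaussian theory as it stands. To our knowledge, the new parts are the exact reduction from nuisance error in a correctly specified fusion model, the lower bound under mean-square guarantees, and the resulting minimax constants.

## 4 CLIPPED CAFE: FUSION WITH INACCURATE NUISANCE FITS

We first describe the trade-off between variance and bias, then construct the estimator, and then show that it cannot be improved.

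### 4.1 Efficiency Theory

For a function $a$ of $X$, let $\phi_a=\phi_0+\psi_a$, where

$$
\phi_0=\frac{\mathbb I(G=\mathcal T)}{\pi_{\mathcal T}}\Big[\widetilde m-\mu+\frac R\alpha(\widetilde Y-\widetilde m)\Big],\qquad
\psi_a=\Big[\frac{\mathbb I(G=\mathcal S)q}{\pi_{\mathcal S}}-\frac{\mathbb I(G=\mathcal T)R}{\alpha\pi_{\mathcal T}}\Big]a\,\varepsilon .
$$

Use the inner product $\langle f,f'\rangle=\sum_G\pi_G\mathbb E_G[ff']$, and set

$$
g=\frac{\gamma}{\alpha\pi_{\mathcal T}},\qquad D=\frac{\sigma^2_{\mathcal T}}{\alpha\pi_{\mathcal T}}+\frac{q\sigma^2_{\mathcal S}}{\pi_{\mathcal S}},\qquad a^*=\frac gD\quad(0/0=0).
$$

Conditioning on $X$ gives

$$
\langle\psi_a,\psi_u\rangle=\mathbb E_{\mathcal T}[Dau],\qquad\langle\phi_0,\psi_u\rangle=-\mathbb E_{\mathcal T}[gu]. \tag{2}
$$

With $V_0=\langle\phi_0,\phi_0\rangle$ and $V=V(a^*)$, it follows that

$$
V(a):=\langle\phi_a,\phi_a\rangle=V_0+\mathbb E_{\mathcal T}[Da^2-2ga]=V+\mathbb E_{\mathcal T}[D(a-a^*)^2]. \tag{3}
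$$

The function $\phi_{a^*}$ is the efficient influence function of Anonymous (2027), and $V$ is their bound.

For $K\in[0,\infty]$, let $\mathrm{clip}_K$ denote projection onto $[-K,K]$. Define

$$
a_K=\mathrm{clip}_K(a^*),\qquad v(K)=V+\mathbb E_{\mathcal T}[D(|a^*|-K)_+^2],\qquad B(K)=\mathbb E_{\mathcal T}[D(|a^*|-K)_+].
$$

**Proposition 1.** *Under Assumption 1, $V(a_K)=v(K)$, and*

$$
\mathbb E_{\mathcal T}[D(a-a_K)^2]\le V(a)-v(K)\qquad\text{whenever }|a|\le K. \tag{4}
$$

*The function $v$ is continuous on $[0,\infty]$, with $v'=-2B$. For $\kappa>0$, the minimum*

$$
\mathcal R_2(\kappa)=\min_{K\ge0}\{v(K)+\kappa^2K^2\}
$$

*is attained only at the root $K_\kappa$ of $B(K)=\kappa^2K$. If also $V>0$ and $z>0$, the minimum*

$$
\Omega(\kappa,z)=\min_{K\ge0}\{2\kappa K+z\sqrt{v(K)}\}
$$

*is attained at a unique point.*

A third constant is needed for sure error bounds. Fix nested partitions $\mathcal C_k$ of the task space, with at most $k$ cells, that together generate the Borel sets. For the cells $C_j\in\mathcal C_k$, put

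$$
g_j=\mathbb E_{\mathcal T}[g\,\mathbb I_{C_j}],\qquad D_j=\mathbb E_{\mathcal T}[D\,\mathbb I_{C_j}],\qquad \bar a_j=g_j/D_j,\qquad V_k=V_0-\sum_jg_j^2/D_j,
$$

omitting cells with $D_j=0$. For independent $W_j\sim\mathcal N(b_j,D_j)$, let

$$
\rho_k(\kappa)=\inf_F\ \sup_{\sum_j|b_j|\le\kappa}\mathbb E\Big\{F(W)-\sum_j\bar a_jb_j\Big\}^2,\qquad
\mathcal R_\infty(\kappa)=V+\lim_{k\to\infty}\rho_k(\kappa). \tag{5}
$$

Theorem 2 shows that the limit exists.

### 4.2 The Estimator

Reserve $n_0=\lceil\sqrt N\rceil$ records of each sample as a pilot, with empirical means $\mathbb P_{G,0}$. Split the rest into a fixed number $L$ of equal folds, with empirical means $\mathbb P_{G,\ell}$. The fits $(\widehat q_\ell,\widehat m_\ell)$ may be computed in any way that uses neither the pilot nor fold $\ell$. Externally trained fits allow $L=1$.

Take $k=\lceil\log N\rceil$. On each cell of $\mathcal C_k$, let $\widehat f$ be the average of the observed pilot values of $\widetilde Y$, or zero if there are none. The fold estimate with coefficient $a$ is

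$$
\widehat\mu_\ell(a)=\mathbb P_{\mathcal T,\ell}\Big[\widehat f+\frac R\alpha\{\widetilde Y-\widehat f-a(Y-\widehat m_\ell)\}\Big]+\mathbb P_{\mathcal S,\ell}[\widehat q_\ell\,a(Y-\widehat m_\ell)].
$$

The coefficient is learned from the following pilot moments, whose fold index is suppressed:

$$
\widehat g_j=\frac{\mathbb P_{\mathcal T,0}[\mathbb I_{C_j}R\widetilde Y(Y-\widehat m)]}{\alpha^2\pi_{\mathcal T}},\qquad
\widehat D_j=\frac{\mathbb P_{\mathcal T,0}[\mathbb I_{C_j}R(Y-\widehat m)^2]}{\alpha^2\pi_{\mathcal T}}+\frac{\mathbb P_{\mathcal S,0}[\mathbb I_{C_j}\widehat q^{\,2}(Y-\widehat m)^2]}{\pi_{\mathcal S}}.
$$

Let $\widehat V_0$ be the target pilot variance of $\widehat f+R(\widetilde Y-\widehat f)/\alpha$, divided by $\pi_{\mathcal T}$. For $a$ equal to $c_j$ on $C_j$, put

$$
\widehat V(a)=\widehat V_0+\sum_j(\widehat D_jc_j^2-2\widehat g_jc_j).
$$

Under the constraint $|a|\le K$, this is minimized by the function $\widehat a_K$ with values $\mathrm{clip}_K(\widehat g_j/\widehat D_j)$. Write $\widehat v(K)=\max\{\widehat V(\widehat a_K),0\}$.

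**Algorithm 1** Clipped CAFE

**Input:** Both samples, a cap $K_N\in[1,\log N]$, and a rule for choosing the clipping level.
**Output:** Estimate $\widehat\mu$.

1. Set aside the pilot and compute $\widehat f$.
2. For each fold, obtain $(\widehat q_\ell,\widehat m_\ell)$ and compute the curve $\widehat v_\ell$.
3. Use that curve to choose $\widehat K_\ell\in[0,K_N]$.
4. Return $\widehat\mu=L^{-1}\sum_\ell\widehat\mu_\ell(\widehat a_{\ell,\widehat K_\ell})$.

**Assumption 2 (Consistency).** $K_N^2\{\delta_N+\max_\ell(\|\widehat q_\ell-q\|+\|\widehat m_\ell-m\|)\}=o_P(1)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that every $\widehat K_\ell$ converges in probability to the same constant $K\in[0,\infty]$. Then*

$$
\sqrt N(\widehat\mu-\mu_Q)=\frac1{\sqrt N}\sum_{i=1}^N\{\phi_{a_K}(O_i)-\mathbb E_Q\phi_{a_K}(O_i)\}+\mathcal B_N+o_P(1),\qquad|\mathcal B_N|\le\max_\ell\widehat K_\ell\,\mathcal E_\ell,
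$$

*where $\mathcal E_\ell$ is the transport error of the fits for fold $\ell$. The normalized sum converges in law to $\mathcal N(0,v(K))$. Moreover, whatever the choice of $\widehat K_\ell$,*

$$
\sup_{K'\le K_N}|\widehat v_\ell(K')-v(K')|=o_P(1).
$$

*Remark 1.* Suppose that $Q=P$, that $\widehat q_\ell$ and $\widehat m_\ell$ are consistent, and that the product-rate condition holds. Take $\widehat K_\ell=K_N\to\infty$ slowly enough that Assumption 2 holds and $K_N\mathcal E_\ell=o_P(1)$. Theorem 1 then gives the efficient expansion and the consistent variance estimate of Anonymous (2027, Theorem 2).

Their conditions on the fitted coefficient and on a fit of $\widetilde m$ are no longer needed. Cross-fitting $\widehat q$, as in Chernozhukov et al. (2018), removes the Donsker condition. The coefficient $a^*$ may be discontinuous or unbounded. If it is bounded, as their assumptions imply, any constant level $K\ge\|a^*\|_\infty$ suffices.

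### 4.3 Exact Optimality

An *instance* consists of a pair $Q$ satisfying (1) and a distribution for the fits $(\widehat q,\widehat m)$. The fits are independent of the samples and satisfy $\|\widehat q-q\|+\|\widehat m-m\|\le\delta_N$. Define

$$
\mathcal U_2(\kappa)=\{\text{instances with }\mathbb E\,\mathcal E^2\le\kappa^2\},\qquad
\mathcal U_\infty(\kappa)=\{\text{instances with }\mathcal E\le\kappa\text{ surely}\}.
$$

For an estimator $\widetilde\mu$, which sees the samples and the fits, let

$$
\mathrm{Risk}(\widetilde\mu,\mathcal U)=\sup_{\mathcal U}N\,\mathbb E(\widetilde\mu-\mu_Q)^2.
$$

Infima below range over all estimators, including those that know $P$. The procedures used for the upper bounds do not use $P$.

For $Z\sim\mathcal N(0,1)$, write $\mathsf r(x,F)=\mathbb E\{F(x+Z)-x\}^2$. Two classical normal-mean risks appear:

$$
\varrho(y)=\inf_F\sup_{|x|\le y}\mathsf r(x,F),\qquad
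\mathsf b(w)=\inf_F\Big\{(1-w)\,\mathsf r(0,F)+w\sup_x\mathsf r(x,F)\Big\}.
$$

We write $z_p$ for the standard normal $p$-quantile.

**Assumption 3 (Nondegeneracy).** The source law of $X$ has no atoms. The functions $q$, $\sigma^2_{\mathcal S}$ and $\sigma^2_{\mathcal T}$ are bounded away from zero, and $\gamma$ is not almost surely zero.

The condition on $\gamma$ says that $V<V_0$. Under Assumption 3, $a^*$ is bounded and $V>0$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $N^{1/4}\delta_N\to\infty$, and fix $\kappa\in(0,\infty)$. Run Algorithm 1 with $L=1$ and $K_N=\min(\log N,\delta_N^{-1/4})$.*

**(i) Mean-square guarantee.** *We have*

$$
\inf_{\widetilde\mu}\mathrm{Risk}(\widetilde\mu,\mathcal U_2(\kappa))\to\mathcal R_2(\kappa).
$$

*Clipped CAFE attains the limit when $\widehat K$ minimizes $\widehat v(K)+\kappa^2K^2$.*

**(ii) Sure guarantee.** *We have*

$$
\inf_{\widetilde\mu}\mathrm{Risk}(\widetilde\mu,\mathcal U_\infty(\kappa))\to\mathcal R_\infty(\kappa).
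$$

*For each fixed $k$, the nonlinear estimator (7) has limiting risk at most $\mathcal R_\infty(\kappa)+V_k-V$, and $V_k\downarrow V$.*

**(iii) Unknown accuracy.** *If $\kappa_N\to0$ and $\sqrt N\kappa_N\to\infty$, then for each $w\in(0,1)$,*

$$
\inf_{\widetilde\mu}\big\{(1-w)\,\mathrm{Risk}(\widetilde\mu,\mathcal U_\infty(\kappa_N))+w\,\mathrm{Risk}(\widetilde\mu,\mathcal U_\infty(\infty))\big\}\to V+(V_0-V)\,\mathsf b(w).
$$

**(iv) Confidence bounds.** *Fix $0<\eta<p<1$ and put $z=z_{1-\eta}+z_p$. Let $\widehat K$ minimize $2\kappa K+z\sqrt{\widehat v(K)}$, and set*

$$
\underline\mu=\widehat\mu-N^{-1/2}\Big\{\kappa\widehat K+z_{1-\eta}\sqrt{\widehat v(\widehat K)}\Big\}.
$$

*With infima over $\mathcal U_\infty(\kappa)$, for every $x>\Omega(\kappa,z)$,*

$$
\liminf_N\,\inf\Pr(\underline\mu\le\mu_Q)\ge1-\eta,\qquad\liminf_N\,\inf\Pr\{\sqrt N(\mu_Q-\underline\mu)\le x\}\ge p.
$$

*For $x<\Omega(\kappa,z)$, no confidence bound has both properties.*

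*All four lower bounds remain valid when the instances are restricted to those with $m_Q=m_Q^{\mathcal T}$.*

To compare the constants, put $H=V_0-V$, $\Gamma=\mathbb E_{\mathcal T}|g|$ and $\bar D=\mathbb E_{\mathcal T}D$.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold.*

*(a) Suppose that an estimator, supplied with the fits $(q,m)$, is asymptotically linear at $P$ with influence function $\phi_a$. Its limiting risk over $\mathcal U_\infty(\kappa)$ is then at least $V(a)+\kappa^2\|a\|_\infty^2\ge\mathcal R_2(\kappa)$.*

*(b) $V<\mathcal R_\infty(\kappa)<\mathcal R_2(\kappa)<\min\{V_0,\ V+\kappa^2\|a^*\|_\infty^2\}$.*

*(c) We have*

$$
\frac{\Gamma^2}{\bar D}\Big\{1-\varrho\Big(\frac{\kappa}{\sqrt{\bar D}}\Big)\Big\}\le V_0-\mathcal R_\infty(\kappa)\le H\Big\{1-\varrho\Big(\frac{\kappa\sqrt H}{\Gamma}\Big)\Big\},
$$

*and the two bounds agree if $|a^*|$ is constant. As $\kappa\to\infty$,*

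$$
V_0-\mathcal R_2(\kappa)\sim\frac{\Gamma^2}{\kappa^2},\qquad V_0-\mathcal R_\infty(\kappa)\sim\frac{\pi^2\Gamma^2}{\kappa^2}.
$$

*(d) The target-only confidence bound is optimal in Theorem 2(iv) if and only if $\kappa\ge z\Gamma/(2\sqrt{V_0})$.*

*Remark 2.* By (b), the product-rate condition is necessary for attaining $V$ when only the $L_2$ accuracy of the fits is known. By (a) and (c), changing the CAFE coefficient recovers only about a $1/\pi^2$ share of the available gain under a large sure bound. By (b) and (d), the benchmark helps point estimation at every finite $\kappa$, but it stops helping one-sided inference at a finite threshold.

Proofs are given in Appendix A.

## 5 A WORKED EXAMPLE

Take the same-evaluator setting with $Y$ a fair sign independent of a continuous $X$. Let $q=1$, $\pi_{\mathcal S}=\pi_{\mathcal T}=1/2$ and $\alpha=1/9$. Then $V_0=18$, $g=18$, $D=20$, $a^*=0.9$ and $V=1.8$.

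Table 1: Limiting worst-case values of $N\times$ mean squared error, computed from the formulas above.

| Estimator | Formula | $\kappa\to0$ | $\kappa=\sqrt{20}$ | $\kappa=10$ |
|---|---|---|---|---|
| Target only | $18$ | 18 | 18 | 18 |
| CAFE | $1.8+0.81\kappa^2$ | 1.8 | 18 | 82.8 |
| Clipped CAFE | $18-324/(20+\kappa^2)$ | 1.8 | 9.9 | 15.3 |

With $N=5000$, the value $\kappa=\sqrt{20}$ corresponds to two nuisance errors of about $0.25$. At that point CAFE has lost its whole gain in the worst case, while clipping keeps half of it. Under a sure bound, the optimum is $1.8+16.2\,\varrho(1)\approx9.1$, since $\varrho(1)\approx0.45$ (Casella and Strawderman, 1981).

## 6 DISCUSSION

The semiparametric bound and the target-only bound are the two ends of one minimax curve. Nuisance error and failure of mean invariance move the problem along that curve in the same way.

The results have limits. The exact mean squared errors assume fits trained independently of the evaluation samples, although Theorem 1 allows cross-fitting. The lower bounds concern fits known only through their $L_2$ accuracy, so extra structure such as smoothness can improve on them. The optimal clipping level needs a value of $\kappa$, and Theorem 2(iii) measures the cost of lacking one. We have not treated a vanishing evaluation fraction or studied finite-sample performance.

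## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## REFERENCES

Anonymous. From benchmark to deployment: Efficient evaluation of LLMs for health under task and evaluator shift. Under review at ICLR, 2027.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

T. B. Armstrong and M. Kolesár. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 12, 2021.

T. B. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. *Econometrica*, 93, 2025.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9, 1981.

P. J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press, 1983.

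G. Casella and W. E. Strawderman. Estimating a bounded normal mean. *Annals of Statistics*, 9, 1981.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

V. Chernozhukov and C. Shi. Pragmatic deeply debiased ML. arXiv:2611.33069, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

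J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

I. M. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, 2019.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

B. Y. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25, 1980.

S. Li and A. Luedtke. Efficient estimation under data fusion. *Biometrika*, 110, 2023.

X. Li, W. Miao, F. Lu, and X.-H. Zhou. Improving efficiency of inference in clinical trials with external control data. *Biometrics*, 79, 2023.

L. Liu, R. Mukherjee, W. K. Newey, and J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

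Z. Xu, A. Shojaie, and D. Witten. Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554, 2026.

Z. Yao and G. Yin. Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641, 2026.

## A PROOFS

Write $\tau=N^{-1/2}$. Constants $C$ do not depend on $N$ or on the instance.

### A.1 Standard Results

**(F1) Lyapunov's convexity theorem.** Given finitely many finite atomless signed measures and an integer $n$, there is a partition into $n$ sets, each carrying exactly $1/n$ of the total of every measure.

**(F2) Gaussian limits** (Le Cam, 1986). Let $\iota$ range over a finite set. Suppose that in both populations:

- $d\bar Q_{N,0}/dP\to1$ uniformly;
- $d\bar Q_{N,\iota}/d\bar Q_{N,0}=1+\tau h_{N,\iota}$, where the $h_{N,\iota}$ are uniformly bounded and converge in $L_2(P)$.

A limit $(h_{\mathcal S},h_{\mathcal T})$ has observed-data score

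$$
\mathbb I(G=\mathcal S)h_{\mathcal S}+\mathbb I(G=\mathcal T)\{Rh_{\mathcal T}+(1-R)\mathbb E_{\mathcal T}[h_{\mathcal T}\mid X]\}.
$$

By Taylor expansion and the Lindeberg theorem, the sample likelihood ratios converge jointly to those of the Gaussian shift experiment with the Gram matrix of these scores. Since the parameter set is finite, Bayes risks for bounded losses and optimal powers of tests converge as well.

**(F3) Minimax theorem** (Le Cam, 1986; Johnstone, 2019, Chapter 4). Consider estimating a linear functional in a finite-dimensional Gaussian shift under squared loss. For a convex set of priors, the minimax integrated risk equals the supremum of the Bayes risks. On a compact parameter set, some posterior mean is minimax.

**(F4) Van Trees inequality** (Gill and Levit, 1995). In the same problem, take a smooth, compactly supported prior and fix a direction. Suppose that along it the functional has slope $\dot\mu$, the experiment has information $I$, and the prior has information $I'$. Then the Bayes risk is at least $\dot\mu^2/(I+I')$.

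**(F5) Bounded normal mean** (Levit, 1980; Bickel, 1981). The function $\varrho$ is continuous, and $1-\varrho(y)\sim\pi^2/y^2$ as $y\to\infty$.

### A.2 Proof of Proposition 1

Conditional Cauchy–Schwarz gives $Da^{*2}\le1/(\alpha\pi_{\mathcal T})$. For $|a|\le K$, the projection inequality gives

$$
(a-a_K)^2\le(a-a^*)^2-(a_K-a^*)^2.
$$

Together with (3), this proves $V(a_K)=v(K)$ and (4). Continuity and $v'=-2B$ follow from dominated convergence.

The function $v(K)+\kappa^2K^2$ is strictly convex, with derivative $2\{\kappa^2K-B(K)\}$. This gives the claim about $K_\kappa$.

Finally, $\sqrt{v-V}$ is convex, and it is strictly decreasing while positive. If $V>0$, then $\sqrt v$ is strictly convex on that range and constant afterwards. Hence $2\kappa K+z\sqrt{v(K)}$ has a unique minimizer. ∎

### A.3 Proof of Theorem 1

Fix a fold and drop its index.

**Pilot moments.** Given the fits, the pilot records are independent. Each $\widehat g_j$ and $\widehat D_j$ has conditional standard deviation at most $C/\sqrt{n_0}$. The integrands are bounded and Lipschitz in the fits, and $q$ is bounded. Therefore

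$$
\sum_j\big(|\widehat g_j-g_j|+|\widehat D_j-D_j|\big)\le C\{\delta_N+\|\widehat q-q\|+\|\widehat m-m\|\}+O_P(k/\sqrt{n_0}).
$$

The histogram $\widehat f$ has mean squared distance $O(k/n_0)$ from the cell means of $\widetilde Y$ under $Q$. Those means are within $C\delta_N$ of $\mathbb E_{\mathcal T}[\widetilde m\mid\mathcal C_k]$, which tends to $\widetilde m$ by martingale convergence. Thus $\widehat f\to\widetilde m$ in $L_2(P_{\mathcal T})$ and $\widehat V_0\to V_0$, both in probability.

By Assumption 2 and $K_N\le\log N$, we obtain $\widehat V(a)-V(a)=o_P(1)$ uniformly over cellwise constant $a$ with $|a|\le K_N$.

**The coefficient.** Let $v_k(K')$ be the minimum of $V(a)$ over cellwise constant $a$ with $|a|\le K'$. For finite $K'$, the candidate $\mathbb E_{\mathcal T}[a_{K'}\mid\mathcal C_k]$ shows that $v_k(K')\downarrow v(K')$. Since $V\le v_k(\infty)\le v_k(K')$, also $V_k=v_k(\infty)\downarrow V$.

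These functions are monotone in $K'$, and their limit is continuous on $[0,\infty]$. The convergence is therefore uniform. It follows that both $\widehat v(K')$ and $V(\widehat a_{K'})$ equal $v(K')+o_P(1)$, uniformly in $K'\le K_N$.

Put $\widehat a=\widehat a_{\widehat K}$. Inequality (4), the convergence $\widehat K\to K$, and dominated convergence give

$$
\mathbb E_{\mathcal T}[D(\widehat a-a_K)^2]=o_P(1).
$$

**Bias.** Condition on the pilot and the fits. For any bounded $a$ determined by them,

$$
\mathbb E\widehat\mu(a)-\mu_Q=\mathbb E_{Q_{\mathcal S}}[a(\widehat q-q_Q)(m_Q-\widehat m)]+\mathbb E_{Q_{\mathcal T}}[a(m_Q-m_Q^{\mathcal T})].
$$

Cauchy–Schwarz then yields

$$
\sqrt N\,|\mathbb E\widehat\mu(a)-\mu_Q|\le\|a\|_\infty\,\mathcal E. \tag{6}
$$

**Fluctuation.** Compare the summands of $\widehat\mu(\widehat a)$ with those built from $(\widetilde m,m,q,a_K)$. By (1), their difference in either population has $L_2(Q)$ norm at most

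$$
C\Big\{\|\widehat f-\widetilde m\|_{L_2(P_{\mathcal T})}+K_N\big(\|\widehat q-q\|+\|\widehat m-m\|\big)+\big(\mathbb E_{\mathcal T}[D(\widehat a-a_K)^2]\big)^{1/2}\Big\}=o_P(1).
$$

By the conditional Chebyshev inequality, the centered fold averages differ by $o_P(\tau)$.

Now average over the folds. Restoring the $o(N)$ pilot terms and replacing $n_G/N$ by $\pi_G$ changes the centered average by $o_P(\tau)$. This proves the expansion. The Lindeberg condition and the convergence of the variance to $v(K)$ follow from (1), because $\phi_{a_K}$ is a fixed square-integrable function. ∎

### A.4 Proof of Theorem 2: Upper Bounds

Theorem 1 holds along every sequence of instances, including sequences with deterministic fits. Its conclusions are therefore uniform over $Q$ and over the realized fits. By Proposition 1, the levels chosen in (i) and (iv) converge in probability to the corresponding unique population minimizers.

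**Part (i).** Comparison with $K=0$ gives $\widehat K\le2\sum_j|\widehat g_j|/\kappa^2\le C$. The variance of $\sqrt N\widehat\mu$ given the pilot and the fits is thus bounded. By A.3 it converges in probability to $v(K_\kappa)$.

Apply (6) and integrate over the pilot. Uniformly in $Q$ and the fits,

$$
N\,\mathbb E[(\widehat\mu-\mu_Q)^2\mid\widehat q,\widehat m]\le v(K_\kappa)+o(1)+\{K_\kappa^2+o(1)\}\,\mathcal E^2.
$$

Averaging over the fits gives $\mathcal R_2(\kappa)+o(1)$.

**Part (iv).** Let $K$ be the population minimizer. By Theorem 1,

$$
\sqrt N(\mu_Q-\underline\mu)=\kappa K-\mathcal B_N+\sqrt{v(K)}\,(z_{1-\eta}-Z_N)+o_P(1),
$$

where $Z_N$ is asymptotically standard normal and $|\mathcal B_N|\le\kappa K+o_P(1)$. The events $\{Z_N\le z_{1-\eta}\}$ and $\{Z_N\ge-z_p\}$ give the two claims.

**Part (ii).** Keep $\widehat f$, but compute $\widehat g_j$ and $\widehat D_j$ on a fixed partition $\mathcal C_k$. Omit cells with $\widehat D_j=0$. Let $\widehat a$ have values $\widehat g_j/\widehat D_j$, and put

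$$
\widehat W_j=\sqrt N\{\widehat\mu(\mathbb I_{C_j})-\widehat\mu(0)\}.
$$

Let $\widehat F$ be a minimax posterior mean for problem (5) with the estimated moments. Rounding the moments to a grid of mesh $1/N$ makes this choice measurable. Define

$$
\widehat\mu^{\mathrm{nl}}=\mathrm{clip}_1\{\widehat\mu(\widehat a)-\tau\widehat F(\widehat W)\}. \tag{7}
$$

By Hoeffding's inequality, the estimated moments lie in any fixed neighborhood of the true ones, except on an event of probability $O(e^{-c\sqrt N})$. That event contributes $o(1)$ to the risk.

Outside that event, $\widehat F$ is uniformly bounded and Lipschitz. Indeed, its $j$th partial derivative is a posterior covariance of bounded variables, divided by $\widehat D_j$. The Gaussian risks of such rules are equicontinuous in the moments. Hence the maximum risk of $\widehat F$ in the true problem (5) tends in probability to $\rho_k(\kappa)$.

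Condition on the pilot and the fits, and let $b=\mathbb E\widehat W$. Applying (6) to $a=\sum_j\mathrm{sgn}(b_j)\mathbb I_{C_j}$ gives $\sum_j|b_j|\le\mathcal E\le\kappa$. The centered vector

$$
\big(\sqrt N\{\widehat\mu(0)-\mu_Q\},\ \widehat W-b\big)
$$

has bounded fourth moments. It is asymptotically normal, with covariances given by (2).

Before clipping, $\sqrt N$ times the error of (7) is

$$
\Big[\sqrt N\{\widehat\mu(0)-\mu_Q\}+\sum_j\bar a_j(\widehat W_j-b_j)\Big]+\Big[\sum_j\bar a_jb_j-\widehat F(\widehat W)\Big]+o_P(1).
$$

The first bracket has limiting variance $V_k$. Its limiting covariance with $\widehat W_j$ is $-g_j+\bar a_jD_j=0$, so it is asymptotically independent of $\widehat W$. Weak convergence is uniform over bounded Lipschitz functions, and the fourth moments give uniform integrability. The limiting risk is thus at most

$$
V_k+\rho_k(\kappa). \tag{8}
$$

**Part (iii).** We first show that in the definition of $\mathsf b(w)$ we may require $J(y)=y-F(y)$ to be bounded and Lipschitz. If $F$ has bounded risk, then $\sup_y\int_y^{y+1}J^2<\infty$. For $\nu>0$ and $c=\sqrt{1+\nu^2}$, define

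$$
F_\nu(y)=c\,\mathbb EF\{(y+\nu Z)/c\}.
$$

Then $y-F_\nu(y)$ is a Gaussian smoothing of a rescaling of $J$, so it is bounded and Lipschitz. Jensen's inequality gives $\mathsf r(x,F_\nu)\le c^2\,\mathsf r(x/c,F)$. Letting $\nu\to0$ proves the claim.

Take such an $F$, and fix $k$ with $H_k=V_0-V_k>0$. With $\widehat H=\sum_j\widehat g_j^2/\widehat D_j$, use the estimator

$$
\mathrm{clip}_1\Big[\widehat\mu(0)+\tau\widehat H^{1/2}J\Big(\widehat H^{-1/2}\sum_j\frac{\widehat g_j}{\widehat D_j}\widehat W_j\Big)\Big].
$$

Let $x_N$ be the conditional mean of the argument of $J$. All translates of $J$ are uniformly bounded and Lipschitz. The argument for (ii) therefore bounds the conditional risk by $V_k+H_k\,\mathsf r(x_N,F)+o_P(1)$, whatever the size of $x_N$. This conditional risk is bounded outside the exceptional pilot event.

On $\mathcal U_\infty(\kappa_N)$, (6) gives $x_N\to0$. Optimizing over $F$ and letting $k\to\infty$ gives the upper bound $V+H\,\mathsf b(w)$. ∎

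### A.5 Imitating a Violation of Invariance

Fix $\theta\in\mathbb R$ and a bounded function $u$ of $X$. Put $c=\theta a^*+u$, $b=Du$ and $e_G=\varepsilon/\sigma_G^2$. Define the bounded functions

$$
h_{\mathcal S}=\frac{qc\,\varepsilon}{\pi_{\mathcal S}},\qquad
h_{\mathcal T}=\frac{\theta(\widetilde m-\mu)}{\pi_{\mathcal T}}+\frac{\theta(\widetilde Y-\widetilde m)-c\,\varepsilon}{\alpha\pi_{\mathcal T}}.
$$

Their observed-data score and their effect on the target mean are

$$
\theta\phi_{a^*}+\psi_u\qquad\text{and}\qquad\mathbb E_{\mathcal T}[\widetilde Yh_{\mathcal T}]=\theta V-\mathbb E_{\mathcal T}[gu]. \tag{9}
$$

Let $h=h_{\mathcal T}+be_{\mathcal T}$, $h_0=\mathbb E_{\mathcal T}[h\mid X]$ and $\beta=qc\,\sigma^2_{\mathcal S}/\pi_{\mathcal S}$. Since $b=Dc-\theta g$,

$$
h_{\mathcal S}=\beta e_{\mathcal S},\qquad\mathbb E_{\mathcal T}[\varepsilon h\mid X]=\beta.
$$

So the direction $(h_{\mathcal S},h)$ preserves invariance, whereas $(h_{\mathcal S},h_{\mathcal T})$ violates it by $b$. We will produce the missing term $-be_{\mathcal T}$ as a product of two rapidly oscillating perturbations.

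**Blocks.** Choose positive rates with $\zeta_q\zeta_m=\tau$ and $\zeta_q+\zeta_m=o(\delta_N)$. Any such pair works, for example $\zeta_q=\zeta_m=N^{-1/4}$. Let $A=A_N\ge1$ satisfy $\sqrt A(\zeta_q+\zeta_m)=o(\delta_N)$, and let $M\ge N^3$ be an integer. Put

$$
\bar s=\sqrt{|b|/q},\qquad\bar r=-\mathrm{sgn}(b)\sqrt{q|b|}.
$$

Apply (F1) to the source covariate law and to the measures $C\mapsto\mathbb E_{\mathcal T}[f\,\mathbb I_C(X)]$ with

$$
f\in\{1,\ h_0,\ \bar s,\ |b|,\ \widetilde Y\bar s,\ \widetilde Y\bar re_{\mathcal T},\ \widetilde Ybe_{\mathcal T}\}.
$$

This gives $2M$ sets with equal shares of each measure. Pair them into $M$ blocks, and let $\chi=\pm1$ distinguish the two halves of each block.

**Laws.** Give block $l$ a *mark* $(\omega_l,\xi_l)\in\{-1,0,1\}\times\{-1,1\}$. On that block, set

$$
s=\sqrt A\,\zeta_q|\omega_l|\xi_l\chi\bar s,\qquad r=\sqrt A\,\zeta_m\omega_l\xi_l\chi\bar r,\qquad\text{so that}\quad sr=-\tau A\omega_lb.
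$$

For $\vartheta$ in a bounded set, define $Q$ by

$$
\frac{dQ_{\mathcal T}}{dP_{\mathcal T}}=(1+\tau\vartheta h_0+s)\{1+\tau\vartheta(h-h_0)+re_{\mathcal T}\},\qquad
\frac{dQ_{\mathcal S}}{dP_{\mathcal S}}=1+(\tau\vartheta\beta+r)e_{\mathcal S}. \tag{10}
$$

**Lemma 1.** *For large $N$, the following hold uniformly over the marks and $\vartheta$.*

*(a) $Q$ is a pair of probability laws satisfying (1) and $m_Q=m_Q^{\mathcal T}$. Each block has mass $1/M$ in both populations.*

*(b) With $\bar\omega=M^{-1}\sum_l\omega_l$,*

$$
\sqrt N(\mu_Q-\mu)=\vartheta\,\mathbb E_{\mathcal T}[\widetilde Yh]-A\bar\omega\,\mathbb E_{\mathcal T}[\widetilde Ybe_{\mathcal T}]+o(1).
$$

*(c) Let $\mathcal H$ be a union of $\lambda M/A$ blocks, with $\lambda$ bounded. The fits $\widehat q=q(1+s\,\mathbb I_{\mathcal H^c})$ and $\widehat m=m+r\,\mathbb I_{\mathcal H^c}$ are allowed in an instance, and $\mathcal E\le\lambda\,\mathbb E_{\mathcal T}|b|+o(1)$. If $u=0$, then $\mathcal E=O(\tau)$.*

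*(d) Let the marks be random. Suppose that the marks of any $N$ distinct blocks have a joint law within total variation $\nu$ of the product of their marginals. Then the law of the samples is within $\nu+N^2/M$ of the law of samples drawn from the average $\bar Q=\mathbb EQ$.*

*Proof.* (a) Both $h_0$ and $s$ integrate to zero over each block under $P_{\mathcal T}$. The second target factor in (10) and the source ratio have conditional mean one given $X$. All factors are $1+o(\delta_N)$. The source covariate law is unchanged, and

$$
q_Q=q(1+\tau\vartheta h_0+s),\qquad m_Q=m_Q^{\mathcal T}=m+\tau\vartheta\beta+r.
$$

(b) The target ratio equals $1+\tau\vartheta h+s+re_{\mathcal T}+sre_{\mathcal T}+o(\tau)$ uniformly. Multiply by $\widetilde Y$ and integrate. The terms in $s$ and $re_{\mathcal T}$ cancel within each block. The term in $sre_{\mathcal T}$ gives $-\tau A\bar\omega\,\mathbb E_{\mathcal T}[\widetilde Ybe_{\mathcal T}]$.

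(c) The fits are uniformly within $o(\delta_N)$ of $(q,m)$. We have

$$
\mathbb E_{\mathcal S}[q^2\bar s^2\mathbb I_{\mathcal H}]=\mathbb E_{\mathcal S}[\bar r^2\mathbb I_{\mathcal H}]=\frac\lambda A\,\mathbb E_{\mathcal T}|b|.
$$

The two errors are therefore at most $\zeta_q\sqrt{\lambda\mathbb E_{\mathcal T}|b|}+O(\tau)$ and $\zeta_m\sqrt{\lambda\mathbb E_{\mathcal T}|b|}+O(\tau)$. Multiplying them proves the claim.

(d) By (a), the block labels of the $N$ observations are independent, uniform, and independent of the marks. They are distinct except with probability at most $N^2/M$. Given the labels and the marks, the observations are independent, and each depends only on the mark of its own block. When the labels are distinct, replacing those marks by independent copies gives exactly the conditional law under $\bar Q$. ∎

We call the following special case the *basic mixture* for $(\theta,u)$. Take $A=\vartheta=1$, all $\omega_l=1$, independent fair signs $\xi_l$, and $\mathcal H$ equal to the whole space. The fits are then $(q,m)$. Lemma 1 and (9) give

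$$
\mathcal E\le\mathbb E_{\mathcal T}|Du|+o(1),\qquad\sqrt N(\mu_Q-\mu)=\theta V-\mathbb E_{\mathcal T}[gu]+o(1). \tag{11}
$$

The averaged ratios are $1+\tau h_{\mathcal S}$ and $1+\tau h_{\mathcal T}+O(\tau^2)$. Thus, up to $o(1)$ in total variation, the samples follow a local alternative with score $\theta\phi_{a^*}+\psi_u$.

### A.6 Proof of Theorem 2: Lower Bounds

We use finitely supported priors on the local parameters. The rescaled estimand then lies in a known interval of bounded length. Projecting an estimator onto this interval shows that truncating the squared loss at a large constant leaves the Bayes risk unchanged. We may therefore use (F2) and total variation approximations. Every law used has exact invariance by Lemma 1(a).

**Part (ii).** Fix $k$. Use the basic mixtures with $\theta\in\mathbb R$ and $u=\sum_j(b_j/D_j)\mathbb I_{C_j}$, where $\sum_j|b_j|<\kappa$. Since $\mathbb E_{\mathcal T}|Du|=\sum_j|b_j|$, their instances lie in $\mathcal U_\infty(\kappa)$ for large $N$.

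By (2), the functions $\phi_{a^*}$ and $\psi_{\mathbb I_{C_j}}$ are mutually orthogonal. The limit experiment therefore consists of independent observations

$$
U\sim\mathcal N(\theta V,V),\qquad W_j\sim\mathcal N(b_j,D_j).
$$

By (11), the estimand is $\theta V-\sum_j\bar a_jb_j$.

Under independent priors for $\theta$ and $(b_j)$, the two Bayes risks add. By (F3), their suprema over finitely supported priors are $V$ and $\rho_k(\kappa)$. Using the open ball makes no difference, because Gaussian risk functions are lower semicontinuous. Together with (8), this gives, for every $k$,

$$
V+\rho_k(\kappa)\le\liminf_N\inf_{\widetilde\mu}\mathrm{Risk}\le\limsup_N\inf_{\widetilde\mu}\mathrm{Risk}\le V_k+\rho_k(\kappa).
$$

Since $V_k\downarrow V$, both the limit in (5) and the limit in (ii) exist, and (ii) follows.

**Part (iii).** Use the basic mixtures with $u=ta^*$. The limit observations are independent $\mathcal N(\theta V,V)$ and $\mathcal N(tH,H)$ variables, and the estimand is $\theta V-tH$. For $t=0$, Lemma 1(c) places the instances in $\mathcal U_\infty(\kappa_N)$.

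Give $t$ mass $1-w$ at zero and distribute the remaining mass over an arbitrary finite set. Take $\theta$ independent of $t$. The criterion in (iii) is at least the Bayes risk under this prior. By (F3), the supremum of the limiting Bayes risks is $V+H\,\mathsf b(w)$.

**A least favorable direction.** For the remaining parts, take $(\theta,u)=(1,a_K-a^*)$. Its score is $\phi_{a_K}$, so its information is $v(K)$. Moreover,

$$
\mathbb E_{\mathcal T}|b|=B(K),\qquad\dot\mu:=V-\mathbb E_{\mathcal T}[gu]=V+\mathbb E_{\mathcal T}[D|a^*|(|a^*|-K)_+]=v(K)+KB(K). \tag{12}
$$

Below we write $v=v(K)$ and $B=B(K)$.

**Part (iv).** Let $K$ minimize $2\kappa K+z\sqrt{v(K)}$. The first-order condition gives $zB/\sqrt v\le2\kappa$, with equality if $K>0$. Hence $z\dot\mu/\sqrt v=\Omega(\kappa,z)$.

Given $x<\Omega(\kappa,z)$, choose $0<t<z/(2\sqrt v)$ and $\nu>0$ with $x<2t\dot\mu-\nu$. Then $tB<\kappa$, so the basic mixtures for $\pm t(\theta,u)$ lie in $\mathcal U_\infty(\kappa)$.

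For any confidence bound $\underline\mu$ with the coverage property, consider the event

$$
E=\{\sqrt N(\underline\mu-\mu)>-t\dot\mu+\nu\}.
$$

Under the minus mixture, its limiting probability is at most $\eta$. By (F2) and the Neyman–Pearson lemma, its limiting probability under the plus mixture is at most $\Phi(2t\sqrt v-z_{1-\eta})<p$. Under the plus mixture, $E$ contains $\{\sqrt N(\mu_Q-\underline\mu)\le x\}$ for large $N$. So the second property fails.

**Part (i).** Take $K=K_\kappa$. Then $B=\kappa^2K>0$, because $B(0)=\Gamma>0$.

We want the size $t$ of the hidden bias to be nearly Gaussian. The constraint $\mathbb E\,\mathcal E^2\le\kappa^2$ must hold separately for each $Q$. So $Q$ alone must not reveal $t$, and neither must the fits alone. We arrange this by letting the fits disclose a random number of perturbed blocks and miss a few others.

*The prior.* Let $\vartheta$ and $t$ be independent, with finite rational supports and $B^2\,\mathbb Et^2<\kappa^2$. Put $T=\max|t|$. Let $A\to\infty$ through perfect squares, slowly enough for A.5. Choose $M\ge N^3$ so that all the counts below are integers.

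1. Independently of $(\vartheta,t)$, draw $n_+$ and $n_-$ independently and uniformly from $\{1,\dots,M/\sqrt A\}$.
2. Choose at random $n_+$ blocks to have $\omega_l=1$ and $n_-$ other blocks to have $\omega_l=-1$. Call these blocks *disclosed*.
3. Among the remaining blocks, choose $|t|M/A$ at random to form $\mathcal H$, and give them $\omega_l=\mathrm{sgn}(t)$.
4. Give all other blocks $\omega_l=0$. Let all the $\xi_l$ be independent fair signs.

Define $Q$ by (10) and the fits by Lemma 1(c). The fits depend only on the disclosed blocks and their marks, and $\mathcal E\le|t|B+o(1)$.

*The constraint.* Each value of $(\vartheta,\omega,\xi)$ defines an instance, in which the fits have their conditional distribution given that value. Let $N_\pm$ count the entries $\pm1$ of $\omega$. Then $N_\pm=n_\pm+t_\pm M/A$, where $t_\pm$ are the positive and negative parts of $t$.

Call $\omega$ *good* if both counts lie in $(TM/A,\ M/\sqrt A]$. Given $t$, the counts are uniform on a translate of a fixed square, and $\omega$ is uniform given its counts. Every such translate contains all the good pairs of counts. Hence, for good $\omega$, the probability of $\omega$ given $t$ does not depend on $t$.

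The conditional law of $t$ given $(\vartheta,\omega,\xi)$ is therefore its prior. Thus $\mathbb E\,\mathcal E^2\le B^2\,\mathbb Et^2+o(1)$, and the instance lies in $\mathcal U_2(\kappa)$ for large $N$.

The probability that $\omega$ is not good is at most $4T/\sqrt A\to0$. So the maximum risk is at least the Bayes risk for the truncated loss, minus $o(1)$.

*The limit experiment.* Reveal the disclosed blocks and their marks to the estimator, and condition on them. They are independent of $(\vartheta,t)$. The undisclosed fraction $p_0$ is at least $1-2/\sqrt A$.

Given $t$, the values $\omega_l$ on any $N$ undisclosed blocks are drawn without replacement from $p_0M$ items. So Lemma 1(d) applies with $\nu\le N^2/(p_0M)$. On the undisclosed blocks, the averaged source and target ratios are

$$
1+\tau\vartheta h_{\mathcal S}\qquad\text{and}\qquad1+\tau(\vartheta h-t\,be_{\mathcal T}/p_0)+O(\tau^2).
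$$

On the disclosed blocks, whose total mass tends to zero, the ratio to the law with $\vartheta=t=0$ is $1+O(\tau)$.

Hence (F2) applies along every sequence of disclosed configurations, with limiting directions $(\vartheta h_{\mathcal S},\ \vartheta h-t\,be_{\mathcal T})$. We also have $A\bar\omega=A(n_+-n_-)/M+t$. By Lemma 1(b), the rescaled estimand is a known offset plus

$$
\vartheta\,\mathbb E_{\mathcal T}[\widetilde Yh]-t\,\mathbb E_{\mathcal T}[\widetilde Ybe_{\mathcal T}]+o(1).
$$

The lower limit of the minimax risk is therefore at least the Bayes risk in this two-parameter Gaussian problem.

*The Bayes risk.* The direction $(\vartheta,t)=(1,1)$ corresponds to $(h_{\mathcal S},h_{\mathcal T})$. It has information $v$ and slope $\dot\mu$.

Choose smooth, compactly supported densities for the two parameters. Let the density of $\vartheta$ be so spread out that its information is near zero. Let the density of $t$ approximate $\mathcal N(0,\kappa^2/B^2)$, with second moment below $\kappa^2/B^2$ and information near $B^2/\kappa^2$. By (F4) and (12), the Bayes risk is, up to an arbitrarily small error, at least

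$$
\frac{(v+KB)^2}{v+B^2/\kappa^2}=\frac{(v+\kappa^2K^2)^2}{v+\kappa^2K^2}=\mathcal R_2(\kappa).
$$

Finally, round both parameters to a fine rational grid. This preserves their independence and the strict moment inequality. It changes the Bayes risk arbitrarily little, because the estimand is Lipschitz on the compact support and the Gaussian laws are Lipschitz in total variation. The rounded prior is of the kind used above, which completes the proof. ∎

### A.7 Proof of Corollary 1

**(a)** Use the basic mixture for $(0,b/D)$, where $b$ is bounded and $\mathbb E_{\mathcal T}|b|<\kappa$. By Le Cam's third lemma, (2) and (11), the rescaled error converges in law to $\mathcal N(\mathbb E_{\mathcal T}[ab],V(a))$. The supremum of $|\mathbb E_{\mathcal T}[ab]|$ over such $b$ is $\kappa\|a\|_\infty$. The last inequality in (a) follows from (4).

**(b)** For large $k$ some $\bar a_j$ is nonzero. Then $\rho_k(\kappa)>0$, so $\mathcal R_\infty(\kappa)\ge V+\rho_k(\kappa)>V$. The equation $B(K)=\kappa^2K$ forces $0<K_\kappa<\|a^*\|_\infty$. Uniqueness of the minimizer then gives the last inequality.

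For the middle inequality, take $K=K_\kappa$ and use in (5) the linear rule

$$
F=\sum_j\{\bar a_j-\mathrm{clip}_K(\bar a_j)\}W_j.
$$

Its bias is at most $\kappa K$ in absolute value. Its variance is $v_k(K)-V_k$, which tends to $v(K)-V>0$.

The estimand lies in $[-y,y]$, where $y=\kappa\|a^*\|_\infty$. Projecting $F$ onto this interval lowers its risk by at least $\mathbb E(|F|-y)_+^2$. This amount is bounded away from zero, uniformly in $(b_j)$ and in large $k$. Hence $\mathcal R_\infty(\kappa)<v(K)+\kappa^2K^2$.

**(c)** In (5), restrict attention to $b_j=tg_j$ with $|t|\le\kappa/\Gamma$. The statistic $\sum_j\bar a_jW_j\sim\mathcal N(tH_k,H_k)$ is sufficient, and the estimand is $tH_k$. Thus

$$
\rho_k(\kappa)\ge H_k\,\varrho(\kappa\sqrt{H_k}/\Gamma).
$$

For the other direction, choose signs $\varsigma_j\in\{-1,1\}$ with $\varsigma_jg_j=|g_j|$. Put $\Gamma_k=\sum_j|g_j|$ and $c=\Gamma_k/\bar D$. The statistics $\sum_j(\bar a_j-c\varsigma_j)W_j$ and $\sum_j\varsigma_jW_j$ are uncorrelated, hence independent.

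Use the first as an unbiased estimate of its mean. Its variance is $H_k-\Gamma_k^2/\bar D$. The second has variance $\bar D$ and mean in $[-\kappa,\kappa]$, so apply the minimax rule for a bounded normal mean to it and multiply by $c$. Adding the two estimates gives

$$
\rho_k(\kappa)\le H_k-\frac{\Gamma_k^2}{\bar D}\big\{1-\varrho(\kappa/\sqrt{\bar D})\big\}.
$$

As $k\to\infty$, we have $H_k\to H$, and $\Gamma_k\to\Gamma$ by martingale convergence. This proves the two bounds. If $|a^*|$ is constant, then $\Gamma^2=\bar DH$ and they agree. By (F5), both are asymptotic to $\pi^2\Gamma^2/\kappa^2$.

Next, (3) and the candidate $a=K\,\mathrm{sgn}(g)$ give $2\Gamma K-\bar DK^2\le V_0-v(K)\le2\Gamma K$. Therefore

$$
\frac{\Gamma^2}{\bar D+\kappa^2}\le V_0-\mathcal R_2(\kappa)\le\frac{\Gamma^2}{\kappa^2}.
$$

**(d)** The convex function $2\kappa K+z\sqrt{v(K)}$ has right derivative $2\kappa-z\Gamma/\sqrt{V_0}$ at zero. It is minimized at $K=0$ exactly when this derivative is nonnegative. ∎
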